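# Certificate Size for Robust Memorization over the Clipped $\ell_{\infty,1}$ Ball and Group Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How many parameters of a model must be inspected to prove, without error, that it is robust at a training image? We allow any finite-precision architecture and any learner that certifiably fits $M$ noisy labels with error well below the noise level. For finite data distributions without heavy atoms, we show that short certificates are essentially equivalent to locality-sensitive covers of the data. For uniformly distributed quantized images, we estimate these covers from both sides by one explicit zero-sum game, for every threat set closed under shrinking coordinates and changing signs. For the clipped $\ell_{\infty,1}$ ball with $k$ groups of size $m$ and budget $\varepsilon k$, the optimal certificate size is
$$M^{\Theta(\varepsilon/\sqrt m+\varepsilon^2)},$$
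up to a factor proportional to the bit length of an image. This holds when $\varepsilon$ lies between one quantization step and a small constant, $M$ is large but at most $e^{ckm}$, and parameters have at most $\sqrt M$ bits. The lower bound is unconditional and does not depend on the total number of parameters.

## 1 Introduction

Structured attacks change related pixels together. Given a partition $I_1,\dots,I_k$ of the $d$ coordinates, Anonymous (2027) generalizes the $\ell_1$ attack of Croce & Hein (2021) to the perturbations $v$ satisfying
$$\sum_{j=1}^k\max_{i\in I_j}|v_i|\le D,\qquad x+v\in[0,1]^d. \tag{1}$$
Their attack succeeds against adversarially trained classifiers. They leave open how to design and certify defenses for such threats.

A defender can choose the architecture, the training rule and the verifier together. A lower bound for one verification technique therefore does not show that certification is expensive. We study a cost that every error-free verifier pays: the parameters it reads must imply robustness, whatever values the other parameters take.

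We measure this cost on the task of fitting noisy labels. Without an adversary, a lookup table certifies each label with one parameter. With an adversary, a table can still *predict* with one read, but certifying the prediction takes an entry for every perturbed image. We determine how much a better representation can save.

Our contributions are:

- **A reduction for all architectures.** For any threat model on a finite domain, with noisy labels and no heavy atoms, short certificates yield a cover of the data by small buckets, and conversely (Theorem 3.1).
- **A characterization for structured threats.** For uniform quantized images and any solid threat set, convex or not, one finite game gives both lower and upper bounds on certificate size (Theorem 3.3).
- **The exponent for group attacks.** We solve this game up to constants for (1) with equal group sizes, and for a bound on the number of active groups (Section 4).

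Section 2 discusses earlier work. Section 3 gives the general results, Section 4 applies them, and Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2 Related Work

Most known barriers to certification concern a particular method. Gaussian smoothing (Cohen et al., 2019) and other smoothing schemes lose a factor of order $\sqrt d$ against $\ell_\infty$ attacks (Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020). Ashtiani et al. (2020) study query access to a given classifier. Steinke & Steinke (2026) show that covering designs govern the related problem of private black-box estimation. Here the model may be built for the verifier, who may inspect any of its parameters.

Bubeck & Sellke (2021) bound the *total* number of parameters needed to fit noisy labels with a small Lipschitz constant. We adopt their noisy-label setting, but bound the number of parameters on which *one* certificate depends.

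The closest techniques come from near neighbor search. Fourier analysis and expansion give lower bounds for hashing and for data structures (Motwani et al., 2007; O'Donnell et al., 2014; Panigrahy et al., 2010; Andoni et al., 2017). The polynomial query bounds there apply to restricted classes of data structures. Theorem 3.1 derives a bucket structure from soundness alone, and Proposition 3.2 treats every solid set at once. Our covers are a form of hashing without false negatives (Pagh, 2016).

Several ingredients are borrowed. Revealing frequently queried positions is due to Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009). Forced overlaps between query sets appear in lower bounds for local filters (Awasthi et al., 2015). Andoni et al. (2015) obtain embeddings of norms from sketches by Fourier methods. Our construction uses correlated sampling (Kleinberg & Tardos, 2002). Random masks, and their combination with noise, appear in Levine & Feizi (2020) and Scholten et al. (2023).

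## 3 Certification Framework

Logarithms are natural, and $c,C$ denote positive absolute constants.

Let $\mathcal X$ be finite, and let $B(x)\subseteq\mathcal X$, with $x\in B(x)$, be the inputs reachable from $x$ by an attack. Two inputs *conflict*, written $x\sim x'$, if $B(x)\cap B(x')\ne\emptyset$.

A *$b$-bit architecture* consists of a finite set $P$ of parameters and an arbitrary rule assigning a classifier $g_h:\mathcal X\to\{0,1\}$ to every setting $h:P\to\{0,1\}^b$.

**Definition 1.** A set $W\subseteq P$ is a *certificate* for $(x,y)$ in $h$ if every $h'$ that agrees with $h$ on $W$ satisfies $g_{h'}\equiv y$ on $B(x)$.

This is certificate complexity in the usual decision-tree sense. Suppose a verifier never accepts a false robustness claim, for any $h$. Then the parameters read in an accepting run form a certificate. This holds even if the verifier is adaptive, randomized, computationally unbounded, or helped by an untrusted prover.

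**Assumption 1.** *The examples $Z_j=(X_j,Y_j)$, $j\le M$, are independent with law $\nu$. The input marginal $\mu$ satisfies $\mu(x)\le1/M$ for all $x$. For some noise level $\sigma\in(0,\frac12]$, we have $\nu(x,y)\ge\sigma\mu(x)$ for all $x,y$.*

A *learner* is any map, possibly randomized, from the sample to a setting $h$. The architecture may depend on $\nu$, $M$ and the threat, but not on the sample. An architecture and a learner are *$(Q,\delta)$-certifiable* if, for an independent uniform index $J$,
$$\Pr[Z_J\text{ has a certificate of size at most }Q\text{ in }h]\ge1-\delta .$$

### 3.1 Certificates and Covers

**Definition 2.** A *$(Q,\theta,\eta)$-cover* is a set $G\subseteq\mathcal X$ with $\mu(G)\ge1-\eta$, together with a family of subsets of $G$, called buckets, such that:

1. each bucket has mass at most $\theta$;
2. each point lies in at most $Q$ buckets;
3. any $x,x'\in G$ with $x\sim x'$, including $x=x'$, share a bucket.

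**Theorem 3.1.** *Suppose Assumption 1 holds, $Q,b\ge1$, and $0<\delta<1$.*

*(a) If a $(Q,\theta,\eta)$-cover exists, then some one-bit architecture and learner are $(Q,\eta+MQ\theta)$-certifiable.*

*(b) If some $b$-bit architecture and learner are $(Q,\delta)$-certifiable, then there is a $(2Q,\theta,5\delta/\sigma)$-cover with*
$$\theta=\frac{Qb}{\delta^2M}\Big(\frac5\sigma+\log\frac{2Q}\delta\Big).$$

**Proof sketch.** For (a), store one label in each bucket. For (b), certificates for opposite labels at conflicting inputs must disagree on a shared parameter. This suggests one bucket for each parameter. However, a parameter such as the root of a learned search tree may occur in every certificate.

We reveal such parameters one at a time. They carry too few bits to say much about a typical example. After conditioning on their values, most inputs therefore still have certificates for both labels. These certificates can disagree only on rarely used parameters. Appendix A gives the proof.

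### 3.2 Solid Threat Sets

**Assumption 2.** *For an integer $q\ge2$, the law $\mu$ is uniform on $\mathcal X=\{(j+\frac12)/q:0\le j<q\}^d$, and $B(x)=(x+K)\cap\mathcal X$. The nonempty set $K\subseteq\frac1q\mathbb Z^d$ is solid: if $u\in K$ and a lattice vector $v$ satisfies $|v_i|\le|u_i|$ for all $i$, then $v\in K$.*

Mixed-norm balls, overlapping groups and patches are solid, as are their unions and intersections. Put
$$V=\{v\in[0,1]^d\cap\tfrac1q\mathbb Z^d:\ v\le u+u'\text{ for some nonnegative }u,u'\in K\}.$$
Then $x\sim x'$ exactly when the coordinatewise absolute value $|x-x'|$ lies in $V$. One direction is the triangle inequality. For the other, move from $x$ toward $x'$ by $\min\{u_i,|x_i-x_i'|\}$ in each coordinate.

Define $\Lambda(a)=\frac12\sum_i\log(1+a_i^2)$ and, for $t>0$,
$$\mathcal E(t)=-\log\ \max_\lambda\ \min_{v\in V}\ \mathbb E_{a\sim\lambda}\,e^{-\Lambda(a\odot v)}. \tag{2}$$
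Here $\odot$ is the coordinatewise product, and $\lambda$ ranges over distributions on
$$\{a\in\{0,\dots,q-1\}^d:\Lambda(a)\ge t\}.$$
If that set is empty, $\mathcal E(t)=\infty$. Informally, the defender views coordinate $i$ with precision $a_i$. The defender must collect $t$ units of information about the image while collecting little about the perturbation.

**Proposition 3.2.** *Suppose Assumption 2 holds. There is an absolute constant $c_0>0$ such that, for every $t>0$:*

*(a) Every $(Q,e^{-18t},\frac14)$-cover has $Q\ge\frac14\exp\min\{t,\mathcal E(t)\}$.*

*(b) If $\mathcal E(t)<\infty$ and $Q=\lceil135\,e^{3\mathcal E(t)}d\log q\rceil$, then for every $\theta>0$ there is a $(Q,\theta,2Qe^{-c_0t}/\theta)$-cover.*

**Proof sketch.** Expand the bucket indicators in the cosine basis. By hypercontractivity, small buckets have little weight on frequencies $a$ with $\Lambda(a)<t$. A random perturbation bounded by $v$, reflected at the faces of the box, damps frequency $a$ by a factor at most $e^{-\Lambda(a\odot v)}$. Thus the spectrum of any cover gives a strategy in (2). Conversely, Algorithm 1 turns any strategy into a random partition. Appendix B gives the proof.

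> **Algorithm 1** Random partition from a strategy $\lambda$
>
> 1. Let $a\sim\lambda$ and $\xi,\xi'\sim N(0,I_d)$ be independent, and put $s=\sqrt3\,a\odot\xi$. Let $f_x$ be the density of $(s,\ s\odot x+\xi')$ with respect to the law of $s$ times Lebesgue measure.
> 2. Draw independent points $(o_1,u_1),(o_2,u_2),\dots$ uniformly from the region under the graph of $\max_xf_x$.
> 3. Set $H(x)=\min\{j:u_j\le f_x(o_j)\}$, and return the level sets of $H$ as cells.

Fix $\delta=\sigma/20$. Let $Q^*$ be the least integer $Q\ge1$ for which some $b$-bit architecture and learner are $(Q,\delta)$-certifiable, with $Q^*=\infty$ if there is none.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, $1\le b\le\sqrt M$, and $M$ exceeds a threshold $M_0(\sigma)$. Then*
$$Q^*\ \ge\ \tfrac18\min\Big\{M^{1/50},\ e^{\mathcal E(\frac1{50}\log M)}\Big\}.$$
*Put $C_0=10/c_0$. If also $M\ge d\log q$ and $\mathcal E(C_0\log M)\le\log M$, then*
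$$Q^*\ \le\ 140\,d\log q\cdot e^{3\mathcal E(C_0\log M)}.$$

*Proof.* For the lower bound we may assume $Q^*\le M^{1/50}$. Theorem 3.1(b) gives a $(2Q^*,\theta,\frac14)$-cover with
$$\theta=O_\sigma(M^{-0.48}\log M)\le M^{-0.36}.$$
Apply Proposition 3.2(a) with $t=\frac1{50}\log M$.

For the upper bound, apply Proposition 3.2(b) with $t=C_0\log M$ and $\theta=\delta/(2MQ)$. Since $Q\le140M^4$, the uncovered mass is at most $4MQ^2M^{-10}/\delta$, which is at most $\delta/2$ for large $M$. Theorem 3.1(a) completes the proof. ∎

The lower bound does not charge for evaluating $g_h$. The upper bound can nevertheless be attained by a classifier that also reads only $Q$ bits per prediction (Appendix B.2).

## 4 Application to Group-Structured Attacks

Let $d=km$, with $k$ groups of $m$ coordinates each.

**Proposition 4.1.** *(a) Let $K$ consist of the lattice vectors with $\sum_j\max_{i\in I_j}|v_i|\le D$, where $qD$ is an integer and $\varepsilon=D/k\in[1/q,1]$. Put $\rho=\varepsilon/\sqrt m+\varepsilon^2$. For $1\le t\le d/6$,*
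$$\frac{\rho t}{2\pi}-\log2\ \le\ \mathcal E(t)\ \le\ 5+600\rho t .$$

*(b) Let $K$ consist of the lattice vectors with at most $s$ nonzero groups, where $s$ is an integer with $1\le s\le k/8$. Put $\rho=s/(d\log q)$. For $1\le t\le\frac14d\log q$,*
$$\frac{\rho t}4-\log2\ \le\ \mathcal E(t)\ \le\ 1+16\rho t .$$

The proof is in Appendix C.

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold, $1\le b\le\sqrt M$, and*
$$\max\{M_0(\sigma),d\log q\}\le M\le e^{cd}.$$
*In case (a) of Proposition 4.1 with $\varepsilon\le c$, and in case (b) with $s\le ck$,*
$$c\,M^{c\rho}\ \le\ Q^*\ \le\ C\,d\log q\cdot M^{C\rho}.$$

*Proof.* For small $c$ and large $M_0$, both values of $t$ in Theorem 3.3 lie in the range of Proposition 4.1, and $\mathcal E(C_0\log M)\le\log M$. Substitute the bounds on $\mathcal E$. ∎

The group structure affects the answer in three ways.

- *Two regimes.* For $\varepsilon<m^{-1/2}$ the exponent is of order $\varepsilon/\sqrt m$, linear in the budget as for an $\ell_1$ threat. For larger $\varepsilon$ it is of order $\varepsilon^2$, as for an $\ell_\infty$ threat. In particular, when $M=e^{cd}$ and $\varepsilon\ge1/q$, certificates of size polynomial in $d$ require $\varepsilon=O(\sqrt{\log d/d})$ in every architecture.
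- *Random groups matter.* The strategy attaining the exponent views a random set of groups, each at low precision. If $D\ge1$, a fixed vector $a$ loses at least $\varepsilon t$ in (2), because the attacker can take $v=1$ on its $\lceil D\rceil$ most informative groups. Randomization gains a factor of order $\min\{\sqrt m,1/\varepsilon\}$ in the exponent.
- *Superpixels do not change the order of the exponent.* Tile the image by $r\times r$ squares, and let the attacker choose any partition whose groups each fit in an $r\times r$ window. Each group meets at most four tiles. The union of these threats therefore lies between the fixed-grid balls of radii $D$ and $4D$, and Corollary 4.2 applies when $4\varepsilon\le c$.

## 5 Conclusion

For fitting noisy labels, any architecture with short robustness certificates yields a locality-sensitive cover. For uniform images and solid threats, the game (2) estimates these covers from both sides. For the clipped $\ell_{\infty,1}$ ball it gives the exponent $\Theta(\varepsilon/\sqrt m+\varepsilon^2)$.

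The results concern memorization rather than generalization, and the constants are too loose for predictions at ImageNet scale. Only Theorem 3.1 applies to nonuniform images. We count parameters and do not claim that the construction is computationally efficient. Parameters examined in a trusted preprocessing pass count toward the certificate, so the bounds are informative for verifiers that read only part of a model. Monte Carlo verifiers, which may accept a false claim with small probability, are not covered. The exact constant in the exponent remains open.

## A Proof of Theorem 3.1

**Part (a).** Use one bit for each bucket. Say that $h$ *endorses* $(x,y)$ if $x\in G$ and every bucket containing $x$ holds $y$. Endorsed examples with different labels cannot share a bucket, so their threat sets are disjoint. We may therefore define $g_h=y$ on $B(x)$ for each endorsed $(x,y)$, and $g_h=0$ elsewhere. The buckets of an endorsed example form a certificate.

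The learner writes into each bucket the label of some sample point in it, if there is one. Then $Z_J$ is endorsed unless $X_J\notin G$ or another sample point falls in one of its buckets. This has probability at most $\eta+MQ\theta$.

**Part (b).** Let $A$ be the event that $Z_J$ has a certificate of size at most $Q$. On $A$, let $W$ be the first such certificate in a fixed order. Otherwise let $W=\emptyset$. Put $\theta_0=Qb/(\delta^2M)$, so that $\mu(x)\le\theta_0$ for all $x$.

*Step 1: reveal the frequently used parameters.* Start with an empty record. While some unrevealed $p$ satisfies
$$\Pr[p\in W\mid\text{record}]\ge\theta_0,$$
take the first such $p$ and append $h(p)$ to the record. Let $R$ be the final record and $p_1,\dots,p_N$ the revealed parameters. These are functions of $h$ alone.

The event $N\ge i$ and the choice of $p_i$ are determined by the preceding record. Hence
$$\theta_0\,\mathbb EN\le\sum_i\Pr[N\ge i,\ p_i\in W]\le\mathbb E|W|\le Q .$$
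The possible final records form a prefix-free code over $\{0,1\}^b$. The entropy of $R$ is therefore at most $b\,\mathbb EN\le\delta^2M$.

*Step 2: fix a record.* The examples are independent, and $J$ is independent of the sample and of $h$. Thus
$$I(Z_J;R)\le\frac1M\sum_jI(Z_j;R)\le\frac1MI(Z_1,\dots,Z_M;R)\le\delta^2 .$$
By Pinsker's inequality, the law of $(R,Z_J)$ is within total variation distance $\delta$ of the product of its marginals.

For an example $\zeta$, let $\pi_r(\zeta)=\Pr[A,\ Z_J=\zeta\mid R=r]$. Since $\Pr[A]\ge1-\delta$,
$$\mathbb E\sum_\zeta\big(\nu(\zeta)-\pi_R(\zeta)\big)_+\le2\delta .$$
Fix a record $r$ of positive probability for which the sum is at most $2\delta$. Call $\zeta$ *good* if $\pi_r(\zeta)\ge\nu(\zeta)/2>0$. The other examples have $\nu$-mass at most $4\delta$. Let $G_0$ be the set of $x$ for which both $(x,0)$ and $(x,1)$ are good. Assumption 1 gives $\mu(G_0)\ge1-4\delta/\sigma$.

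*Step 3: form the buckets.* Independently for each $\zeta\in G_0\times\{0,1\}$, draw $(h_\zeta,W_\zeta)$ from the law of $(h,W)$ conditioned on $A$, $Z_J=\zeta$ and $R=r$. For each $p$ not revealed in $r$, put
$$S_p=\{x\in G_0:\ p\in W_{(x,0)}\cup W_{(x,1)}\}.$$
Each point lies in at most $2Q$ buckets.

Let $x\sim x'$ in $G_0$. The settings $h_{(x,0)}$ and $h_{(x',1)}$ must differ at some $p\in W_{(x,0)}\cap W_{(x',1)}$. Otherwise one setting would extend both certificates, and would give both labels to a point of $B(x)\cap B(x')$. Both settings agree with $r$, so $p$ is unrevealed. Hence $x,x'\in S_p$.

*Step 4: remove the large buckets.* By goodness and the stopping rule,
$$\mathbb E\,\mu(S_p)\le\sum_{\zeta\text{ good}}\frac{\nu(\zeta)}\sigma\cdot\frac{\Pr[p\in W,\ Z_J=\zeta\mid R=r]}{\pi_r(\zeta)}\le\frac{2\theta_0}\sigma .$$
Fix $x\in G_0$. The variable $\Sigma_p=\mu(S_p\setminus\{x\})/\theta_0$ is a sum of independent variables in $[0,1]$. It is independent of the two certificates drawn for $x$. We have
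$$\mathbb Ee^{\Sigma_p}\le e^{(e-1)\mathbb E\Sigma_p}\le e^{4/\sigma},\qquad\text{so}\qquad\Pr\Big[\Sigma_p>\frac4\sigma+\log\frac{2Q}\delta\Big]\le\frac\delta{2Q}.$$
Since $\mu(x)\le\theta_0$, the probability that $x$ lies in a bucket of mass greater than $\theta$ is at most $\delta$. For some outcome, these points have total mass at most $\delta$. Delete them from $G_0$ and from every bucket. What remains is the required cover. ∎

## B Proof of Proposition 3.2

### B.1 The Lower Bound

The functions $\varphi_0=1$ and $\varphi_n(x)=\sqrt2\cos(\pi nx)$, $1\le n<q$, form the orthonormal discrete cosine basis of the one-dimensional grid. Their products $\varphi_a$, $a\in\{0,\dots,q-1\}^d$, form an orthonormal basis of $L^2(\mu)$. Write $\hat f(a)=\langle f,\varphi_a\rangle$.

**Lemma B.1.** *For every $S\subseteq\mathcal X$,*
$$\sum_{\Lambda(a)<t}\widehat{1_S}(a)^2\le e^{8t}\mu(S)^{3/2}.$$

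*Proof.* Define $U\varphi_a=e^{-4\Lambda(a)}\varphi_a$. We claim that $\|Uf\|_4\le\|f\|_2$.

For $d=1$, write $Uf=f_0+g$, where $f_0=\mathbb Ef$ and $\mathbb Eg=0$. Since $\sum_{n\ge1}(1+n^2)^{-4}<\frac18$, Cauchy–Schwarz gives $\|g\|_\infty\le\frac12\|f-f_0\|_2$. Using $4f_0g^3\le2f_0^2g^2+2g^4$, we get
$$\mathbb E(f_0+g)^4\le f_0^4+8f_0^2\|g\|_\infty^2+3\|g\|_\infty^4\le\big(f_0^2+4\|g\|_\infty^2\big)^2\le\|f\|_2^4 .$$
A tensor product of contractions from $L^2$ to $L^4$ is again such a contraction, by Minkowski's integral inequality (Beckner, 1975). This proves the claim for all $d$.

Since $U$ is self-adjoint, duality gives $\|U1_S\|_2^2\le\|1_S\|_{4/3}^2=\mu(S)^{3/2}$. The lemma follows from Parseval's identity. ∎

Let $F(x)$ be the distance from $x$ to $2\mathbb Z$, applied coordinatewise. For $v\in V$, let $u_i$ be independent and uniform on $[-v_i,v_i]\cap\frac1q\mathbb Z$. Define
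$$T_vf(x)=\mathbb E f(F(x+u)).$$
The map $F$ is 1-Lipschitz and fixes $[0,1]$. Hence $F(x+u)$ is a grid point with $|F(x+u)-x|\le v$, and it conflicts with $x$.

**Lemma B.2.** *We have $T_v\varphi_a=\chi_v(a)\varphi_a$, where $\chi_v(0)=1$ and $|\chi_v(a)|\le e^{-\Lambda(a\odot v)}$. In particular, the move $x\mapsto F(x+u)$ preserves $\mu$.*

*Proof.* Since $\varphi_n\circ F=\varphi_n$ and $u_i$ is symmetric, the eigenvalue is $\prod_i\mathbb E\cos(\pi a_iu_i)$. Consider one factor $\chi$, with $a_i=n$, $v_i=\ell/q$ and $z=nv_i$. We must show that $|\chi|\le(1+z^2)^{-1/2}$.

If $z^2\ge\frac13$, use $\sin(\pi n/(2q))\ge n/q$ to obtain
$$|\chi|=\left|\frac{\sin\big((2\ell+1)\pi n/(2q)\big)}{(2\ell+1)\sin\big(\pi n/(2q)\big)}\right|\le\frac1{2z}\le(1+z^2)^{-1/2}.$$

If $z^2<\frac13$, use $\mathbb Eu_i^2\ge v_i^2/3$ and $\cos(\pi x)\le1-2x^2$ for $|x|\le1$. These give
$$-\tfrac12<\cos(\pi/\sqrt3)\le\chi\le1-\tfrac23z^2 .$$
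The claim follows from $(1+z^2)^{-1/2}\ge1-z^2/2$. ∎

*Proof of Proposition 3.2(a).* Let $\omega(a)=\sum_S\widehat{1_S}(a)^2$, summed over the buckets. Then $\sum_a\omega(a)=\sum_S\mu(S)\le Q$. Every bucket has mass at most $e^{-18t}$, so Lemma B.1 gives
$$\sum_{\Lambda(a)<t}\omega(a)\le Qe^{-t}.$$

Fix $v\in V$ and let $X$ be uniform. Both $X$ and $F(X+u)$ lie in $G$ with probability at least $\frac12$, and then they share a bucket. By Lemma B.2,
$$\frac12\le\sum_S\langle1_S,T_v1_S\rangle\le Qe^{-t}+\sum_{\Lambda(a)\ge t}\omega(a)e^{-\Lambda(a\odot v)} .$$
If $\omega$ has mass on $\{\Lambda\ge t\}$, its normalized restriction is a strategy in (2). Some $v$ then makes the last sum at most $Qe^{-\mathcal E(t)}$. Otherwise that sum vanishes. In both cases $\frac12\le Q(e^{-t}+e^{-\mathcal E(t)})$, which proves the claim. ∎

### B.2 The Upper Bound

*Proof of Proposition 3.2(b).* Run Algorithm 1 with an optimal $\lambda$, and write $\mathcal E=\mathcal E(t)$. The map $H$ is constant on a set $T$ exactly when the first point below $\max_{x\in T}f_x$ also lies below $\min_{x\in T}f_x$. Hence
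$$\Pr[H\text{ is constant on }T]=\frac{\int\min_{x\in T}f_x}{\int\max_{x\in T}f_x}. \tag{3}$$

*Conflicting points often collide.* Let $z\in B(x)\cap B(x')$, and put $v=\min\{1,|x-z|+|x'-z|\}$ coordinatewise. Then $v\in V$, and $v$ bounds the absolute values of the three differences $\Delta_1,\Delta_2,\Delta_3$ between $x,x',z$. Gaussian integration gives
$$\begin{aligned}\int(f_xf_{x'}f_z)^{1/3}&=\mathbb E\exp\Big(-\frac1{18}\sum_{j=1}^3\|s\odot\Delta_j\|_2^2\Big)\\&\ge\mathbb E\exp\Big(-\frac12\sum_ia_i^2\xi_i^2v_i^2\Big)=\mathbb Ee^{-\Lambda(a\odot v)}\ge e^{-\mathcal E}.\end{aligned}$$
By Hölder's inequality, the cube of the left side is at most $(\int\min)(\int\max)^2$, where the minimum and maximum are over the three densities. Since $\int\max\le3$, equation (3) shows that all three points share a cell with probability at least $e^{-3\mathcal E}/27$.

*Independent points rarely collide.* By (3),
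$$\Pr[H(x)=H(x')]\le\int\sqrt{f_xf_{x'}}=\mathbb E_a\prod_i\big(1+\tfrac34a_i^2(x_i-x_i')^2\big)^{-1/2}.$$
Let $\Delta$ be the difference of two independent uniform grid values, and put $\psi(n)=\mathbb E(1+\frac34n^2\Delta^2)^{-1/2}$. For $1\le n<q$ we have two bounds.

- By convexity in $\Delta^2\in[0,1]$, and since $\mathbb E\Delta^2=(1-q^{-2})/6\ge\frac18$, we have $\psi(n)\le\psi(1)\le1-\frac15\mathbb E\Delta^2\le\frac{39}{40}$.
- We have $\Pr[|\Delta|\le n^{-1/2}]\le2n^{-1/2}+1/q\le3n^{-1/2}$. Outside this event the integrand is at most $2n^{-1/2}$. Thus $\psi(n)\le5n^{-1/2}$.

Together with $\psi(0)=1$, these give $\psi(n)\le(1+n^2)^{-c_0/2}$ for an absolute $c_0>0$. The expected mass of the cell containing a uniform point is therefore at most $\mathbb Ee^{-c_0\Lambda(a)}\le e^{-c_0t}$.

*Fixing the partitions.* Draw $Q$ independent partitions. The probability that some triple $x,x',z$ as above shares no cell is at most
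$$q^{3d}\exp(-Qe^{-3\mathcal E}/27)\le q^{-2d}\le\tfrac14 .$$
The expected mass of points lying in some cell of mass greater than $\theta$ is at most $Qe^{-c_0t}/\theta$. With probability at least $\frac12$, this mass is at most twice that bound. Fix an outcome with both properties. Remove these points, and use what remains of the cells as buckets. ∎

*Prediction with $Q$ reads.* Keep one bit for each cell of the $Q$ partitions. On input $z$, read the bits of the $Q$ cells containing it. Output $1$ exactly when there is an $x'$ with $z\in B(x')$ such that every cell shared by $x'$ and $z$ holds $1$.

Suppose all cells of $x$ hold $y$, and let $z\in B(x)$. If $y=1$, then $x'=x$ is a witness. If $y=0$, there is no witness, because $x,x',z$ always share a cell. So the cells of $x$ form a certificate for this classifier as well.

## C Proof of Proposition 4.1

We use one sampling estimate twice. If $\ell\le k/4$ and $\kappa-1\le k/2$, then a uniformly random set of $\kappa$ groups avoids $\ell$ given groups with probability at least
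$$(1-2\ell/k)^\kappa\ge e^{-4\kappa\ell/k}. \tag{4}$$

### C.1 The Clipped $\ell_{\infty,1}$ Ball

Write $\bar v_j=\max_{i\in I_j}v_i$. Since $qD$ is an integer, $V$ consists of the lattice vectors in $[0,1]^d$ with $\sum_j\bar v_j\le2\varepsilon k$.

**The defender.** Put $n=\min\{m,\lceil3t\rceil\}$ and $\kappa=\lceil3t/n\rceil$. Then $n\kappa\le7t$ and $\kappa-1\le k/2$. Choose $\kappa$ groups uniformly. Set $a_i=1$ on $n$ coordinates of each chosen group, and $a_i=0$ elsewhere. Since $\frac12\log2>\frac13$, we have $\Lambda(a)\ge t$.

Fix $v\in V$ and put $\tau=\max\{n^{-1/2},8\varepsilon\}$. At most $2\varepsilon k/\tau\le k/4$ groups have $\bar v_j>\tau$. By (4), they are all avoided with probability at least
$$e^{-8\kappa\varepsilon/\tau}\ge e^{-8n\kappa\varepsilon\tau}.$$
Conditioned on this event, the mean of $\Lambda(a\odot v)$ is at most
$$\frac n2\cdot\frac\kappa{3k/4}\sum_{\bar v_j\le\tau}\bar v_j^2\le\frac43n\kappa\varepsilon\tau .$$
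Jensen's inequality now gives
$$\mathcal E(t)\le10n\kappa\varepsilon\tau\le10\kappa\varepsilon\sqrt n+560t\varepsilon^2 .$$
If $n=m$, the first term is at most $70t\varepsilon/\sqrt m$. If $n<m$, then $\kappa=1$ and the first term is at most $5+5n\varepsilon^2\le5+20t\varepsilon^2$. This proves the upper bound.

**The attacker.** The constant vector $v_i=\lceil\varepsilon q\rceil/q$ lies in $V$, because $\varepsilon\ge1/q$. By concavity of the logarithm, $\Lambda(a\odot v)\ge\varepsilon^2\Lambda(a)$. Hence $\mathcal E(t)\ge\varepsilon^2t$, which suffices when $\varepsilon\ge m^{-1/2}$.

Otherwise put $\alpha=\varepsilon\sqrt m/(2\pi)<\frac12$, and draw $\beta_1,\dots,\beta_k$ independently from $\mathrm{Beta}(\alpha,\frac12-\alpha)$. Euler's integral for the hypergeometric function gives, for $u\ge0$,
$$\mathbb E(1+u\beta_j)^{-1/2}={}_2F_1(\tfrac12,\alpha;\tfrac12;-u)=(1+u)^{-\alpha}.$$
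With $\mathrm B$ the beta function, we also have
$$\mathbb E\sqrt{\beta_j}=\alpha\,\mathrm B(\alpha+\tfrac12,\tfrac12)\le\pi\alpha .$$

On $I_j$, let $v$ equal $\sqrt{\beta_j/m}$ rounded up to the lattice. Before rounding, the expected budget is at most $D/2$. Rounding adds at most $k/q\le D$. Markov's inequality gives $\Pr[v\in V]\ge\frac12$.

For any admissible $a$, put $r_j^2=\sum_{i\in I_j}a_i^2$. Concavity gives $\Lambda(a)\le\frac m2\sum_j\log(1+r_j^2/m)$. Therefore
$$\mathbb E_ve^{-\Lambda(a\odot v)}\le\prod_j\mathbb E\Big(1+\frac{\beta_jr_j^2}m\Big)^{-1/2}=\prod_j\Big(1+\frac{r_j^2}m\Big)^{-\alpha}\le e^{-2\alpha t/m}.$$
Average over any strategy $\lambda$ and condition on $v\in V$. This gives
$$\mathcal E(t)\ge\frac{\varepsilon t}{\pi\sqrt m}-\log2 .$$
Since $\rho\le2\varepsilon/\sqrt m$ in this case, the lower bound follows.

### C.2 Group Sparsity

Here $V$ consists of the lattice vectors in $[0,1]^d$ with at most $2s$ nonzero groups. Let $L=\frac m2\log(1+(q-1)^2)$ be the largest contribution of one group to $\Lambda$. Then $\frac12d\log q\le kL\le d\log q$.

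**The defender.** Set $a_i=q-1$ on $\kappa=\lceil t/L\rceil$ uniformly chosen groups, and $a_i=0$ elsewhere. By (4) with $\ell=2s$,
$$\mathcal E(t)\le8\kappa s/k\le1+16\rho t .$$

**The attacker.** Set $v=1$ on each group independently with probability $s/k$, and $v=0$ elsewhere. Then $\Pr[v\in V]\ge\frac12$.

Let $\Lambda_j\in[0,L]$ be the contribution of group $j$ to $\Lambda(a)$. Since $L\ge\frac12\log2$, concavity gives
$$1-e^{-\Lambda_j}\ge(1-e^{-L})\frac{\Lambda_j}L\ge\frac{\Lambda_j}{4L}.$$
Consequently,
$$\mathbb E_ve^{-\Lambda(a\odot v)}=\prod_j\Big(1-\frac sk\big(1-e^{-\Lambda_j}\big)\Big)\le e^{-st/(4kL)}\le e^{-\rho t/4}.$$
Averaging over $\lambda$ and conditioning on $v\in V$ gives $\mathcal E(t)\ge\rho t/4-\log2$. ∎
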